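# How Flat Are the Orthogonalized Parities? Prescribed, Optimal and Random Feature Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidari, Sreedharan, Shamir and Szpankowski construct a Fourier basis for correlated binary features by ordering the features and orthogonalizing the parities. The largest squared sup-norm of this basis enters their bound for supervised feature selection. We ask how large this quantity can be for a nearly uniform distribution, and how much the ordering matters.

Suppose that the probabilities of any two points of $\{-1,1\}^d$ differ by a factor of at most $K$. For independent features, the quantity is at most $K$. For correlated features in a prescribed ordering, we show that its worst-case value is $\Theta(\rho^d)$, where $\rho=2-4/(1+\sqrt{1+8K})$. Our main result is that, for every such distribution, a random ordering reduces it to $\exp(O(d/\log d))$ with high probability. This order is optimal: for some distributions, every ordering gives at least $\rho^{(1-o(1))d/\log_2 d}$. The ratio of the constants in the two exponents tends to one as $K\to1$.

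## I. Introduction

Under the uniform distribution, every parity has absolute value one. This flatness makes Fourier coefficients easy to estimate. For correlated features, Heidari, Sreedharan, Shamir and Szpankowski [1] replace the parities by their Gram–Schmidt orthogonalization $\psi_S$. Their excess-risk bound [1, Theorem 3] then depends on $\max_S\|\psi_S\|_\infty^2$. The only evaluation of these norms in [1] is a product formula, valid for independent features. If the features have means $\mu_j$ and joint distribution $D$, it gives

$$\max_S\|\psi_S\|_\infty^2=\prod_{j=1}^d\frac{1+|\mu_j|}{1-|\mu_j|}=\frac{\max_xD(x)}{\min_xD(x)}.$$

Thus a nearly uniform product distribution has a nearly flat basis in every dimension.

For correlated features, the basis also depends on the feature ordering, and the unsupervised experiments in [1] shuffle the features at random. This suggests a question: *does every nearly uniform distribution have an ordering in which its orthogonalized parities are flat, and how good is a random ordering?*

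### A. Main Contributions

Fix $K>1$ and consider distributions with $\max D\le K\min D$.

*1) Prescribed ordering:* We find the exact exponential growth rate $\rho\in(1,2)$ of the largest squared sup-norm (Theorem 1). The growth is exponential even when $K$ is arbitrarily close to one.

*2) Optimal ordering:* We construct a single distribution for which all $d!$ orderings give growth $\exp(\Omega(d/\log d))$ (Theorem 2).

*3) Random ordering:* We prove that, with high probability, all values of all $2^d$ basis functions have absolute value between $e^{-O(d/\log d)}$ and $e^{O(d/\log d)}$ (Theorem 3). In the worst case, shuffling is therefore as good as the best ordering, up to a constant in the exponent.

### B. Related Works

Gram–Schmidt feature selection is developed further in [2], and other Fourier expansions for dependent binary variables appear in [3], [4]. We know of no earlier results on how the ordering affects the sup-norms of the basis in [1].

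For a prescribed ordering, our question is an analogue of Steklov's problem on polynomials orthogonal with respect to a weight bounded below. Rakhmanov [5] showed that such polynomials can be unbounded, and Aptekarev, Denisov and Tulyakov [6] found their maximal growth. Denisov [7] studied their growth for weights bounded on both sides. These one-variable problems involve no choice of ordering.

Several of our tools are classical. The link between Walsh partial sums and martingale transforms goes back to Paley [8]. Iterated arithmetic and harmonic means, and the Neumann series in Section IV, are familiar from the theory of laminated composites [9]. A similar perturbation argument is used for orthogonal polynomials in [10]. Low-degree influences are standard in Boolean analysis [11], and we use Burkholder's inequality [12]. The main new steps are the potential function of Lemma 1 and the multiscale argument of Lemma 4.

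**Notations:** We write $[d]=\{1,\dots,d\}$ and $\ell=\log_2d$. The expectation $\mathbb E$, the norms $\|\cdot\|_p$ and the Fourier coefficients $\hat g(T)$ refer to the *uniform* measure. The point $x^{\oplus v}$ is $x$ with coordinate $v$ flipped, and $\partial_vg(x)=(g(x)-g(x^{\oplus v}))/2$. In a product of operators, a function stands for multiplication by that function. Asymptotic notation is for fixed $K$ and is uniform in the distribution.

## II. Orthogonalized Parities as Iterated Means

### A. Problem Formulation

An *ordering* is a permutation $\pi$ of $[d]$, where $\pi(j)$ is the feature in position $j$. For a set $S$ of positions, let $\chi_S(x)=\prod_{j\in S}x_{\pi(j)}$. Following [1], list the sets as

$$\emptyset,\{1\},\{2\},\{1,2\},\{3\},\{1,3\},\dots$$

Thus $T$ precedes $S$ exactly when $\max(S\triangle T)\in S$.

For a distribution $D$ of full support, let $\psi_S$ be the orthonormal functions obtained from the $\chi_S$ by the Gram–Schmidt process in $L^2(D)$. Standardizing the features first, as in [1], gives the same functions, because every proper subset of $S$ precedes $S$.

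**Definition 1.** *Let $\mathcal D_{d,K}$ be the set of distributions on $\{-1,1\}^d$ with $\max D\le K\min D$. The flatness constant of $D$ in the ordering $\pi$ is*

$$c(D,\pi)=\max_{S\subseteq[d]}\|\psi_S\|_\infty^2.$$

### B. A Product Formula

Let $E_j$ average uniformly over the features in positions $j+1,\dots,d$. Put

$$\Delta_j=E_j-E_{j-1},\qquad \Gamma_S=\sum_{j\in S}\Delta_j.$$

Under the uniform measure, $\Gamma_S$ is the orthogonal projection onto the span of the $\chi_R$ with $R\ne\emptyset$ and $\max R\in S$.

Let $w$ be any positive multiple of $D$. Given $S$, define $w_d=w$ and

$$w_{j-1}=\begin{cases}E_{j-1}w_j,&j\notin S,\\ \big(E_{j-1}w_j^{-1}\big)^{-1},&j\in S.\end{cases}\tag{1}$$

The function $w_j$ depends only on the first $j$ positions and takes values in $[\min w,\max w]$. The constant $w_0$ is at most $\mathbb Ew$, since harmonic means do not exceed arithmetic means. Define also

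$$S_j=S\cap(j,d],\qquad e_j=\prod_{i\in S_j}\frac{w_{i-1}}{w_i},\qquad q_j=\begin{cases}w_j/w_{j-1},&j\notin S,\\ w_{j-1}/w_j,&j\in S.\end{cases}$$

The functions $e_j$ and $q_j$ do not change when $w$ is rescaled.

**Proposition 1.** *For $0\le j\le d$,*

$$\Gamma_{S_j}e_j=e_j-1,\qquad \Gamma_{S_j}(we_j)=0,\qquad E_je_j=1,\qquad E_j(we_j)=w_j.\tag{2}$$

*Further, $\psi_S=\chi_Se_0\sqrt{\mathbb Ew/w_0}$. In particular,*

$$\psi_S^2\ge e_0^2,\qquad 2^dD\,\psi_S^2=\prod_{j=1}^dq_j.\tag{3}$$

*Proof:* For $j\le m\le d$, let $p_m=\prod_{i\in S\cap(j,m]}w_{i-1}/w_i$. We claim that

$$E_me_j=p_m,\qquad E_m(we_j)=w_mp_m.$$

This holds for $m=d$, and we proceed downward. If $m\in S_j$, then (1) gives $E_{m-1}p_m=p_{m-1}$, while $w_mp_m=w_{m-1}p_{m-1}$. If $m>j$ and $m\notin S$, then $p_m=p_{m-1}$ and $E_{m-1}w_m=w_{m-1}$. This proves the claim. It also shows that $\Delta_m(we_j)=0$ in the first case and $\Delta_me_j=0$ in the second. Since $p_j=1$, we obtain (2).

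Now take $j=0$. By the first identity in (2), $\chi_Se_0-\chi_S$ is a combination of parities preceding $\chi_S$. By the second, $\chi_Se_0$ is orthogonal to all those parities in $L^2(D)$. Hence $\psi_S$ is a positive multiple of $\chi_Se_0$. The same two identities give $\mathbb E[we_0^2]=\mathbb E[we_0]=w_0$, which determines the multiple. Finally, $2^dD=w/\mathbb Ew$, so

$$2^dD\psi_S^2=e_0^2\,\frac{w_d}{w_0}=\prod_jq_j.\qquad\blacksquare$$

## III. Flatness in a Prescribed Ordering

Define

$$a=\frac{1+\sqrt{1+8K}}4,\qquad b=2a-1,\qquad \rho=\frac ba=2-\frac4{1+\sqrt{1+8K}}.$$

Then $ab=K$. The arithmetic mean of $b$ and $1$ is $a$, and the harmonic mean of $a$ and $K$ is $b$. For instance, $K=3$ gives $\rho=4/3$, and $K=6$ gives $\rho=3/2$.

**Theorem 1.** *For every $d\ge1$, $K>1$ and ordering $\pi$,*

$$\rho^d\le\sup_{D\in\mathcal D_{d,K}}c(D,\pi)\le2K\rho^d.$$

A single factor $q_j$ can exceed $\rho$. To bound their product, we use a potential function.

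**Lemma 1.** *The function $V(u)=u+K/u+4(a-1)^2-2$ is positive on $[1,K]$ and has the following properties there:*

*(i) $V(K/u)=V(u)$ and $\max V\le2\min V$.*

*(ii) $V(u)/u$ is nonincreasing and $uV(u)$ is nondecreasing.*

*(iii) $\frac{2u}{u+1}V\big(\frac{u+1}2\big)\le\rho V(u)$.*

*Proof:* The symmetry is immediate, and $\min V=4(a-1)^2+2(\sqrt K-1)>0$. Since $\sqrt K\le b$,

$$\max V-\min V=(\sqrt K-1)^2\le4(a-1)^2\le\min V.$$

This proves (i). The derivative of $V(u)/u$ is $-[4(a-1)^2u+2(K-u)]/u^3\le0$. The other half of (ii) follows by symmetry. For (iii), we have the identity

$$\rho V(u)-\frac{2u}{u+1}V\Big(\frac{u+1}2\Big)=\frac{(u-b)^2\big((\rho-1)u^2+2\rho u+1\big)}{u(u+1)^2}\ge0.$$

Indeed, after multiplication by $au(u+1)^2$, both sides equal

$$(a-1)u^4+2b(2-a)u^3+\big(a+(a-5)b^2\big)u^2+2b(b^2-a)u+ab^2.\qquad\blacksquare$$

**Lemma 2.** *Let $D\in\mathcal D_{d,K}$. For every $\pi,S,x$ and every set $A\subseteq[d]$,*

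$$\psi_S(x)^2\le2K\rho^{|A|}\exp\Big(2\sum_{j\notin A}|\ln q_j(x)|\Big).$$

*Proof:* Scale $w$ to take values in $[1,K]$, and evaluate all functions at $x$. We claim that

$$q_j\frac{V(w_{j-1})}{V(w_j)}\le\min\big\{\rho,\ e^{2|\ln q_j|}\big\}.\tag{4}$$

If $j\notin S$, then $w_{j-1}\ge(w_j+1)/2$, so (ii) and (iii) give the first bound. If $j\in S$, apply the same argument to $K/w_j$ and $K/w_{j-1}$, using (i). The second bound holds because (ii) implies $|\ln V(u)-\ln V(u')|\le|\ln u-\ln u'|$.

Multiply (4) over $j$, using the first bound on $A$ and the second elsewhere. The ratios of $V$ telescope. The result follows from (3), property (i), and $2^dD(x)\ge1/K$. ∎

*Proof of Theorem 1:* The upper bound is Lemma 2 with $A=[d]$.

For the lower bound, let $x^*=(1,\dots,1)$ and $S=\{j:d-j\text{ is even}\}$. Set $w(x^*)=a$. For $x\ne x^*$, let $j$ be the first position with $x_{\pi(j)}=-1$, and set

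$$w(x)=\begin{cases}K,&j\in S,\\1,&j\notin S.\end{cases}\tag{5}$$

At $x^*$, recursion (1) alternately takes a harmonic mean with $K$ and an arithmetic mean with $1$. The values $w_d(x^*),w_{d-1}(x^*),\dots$ are therefore $a,b,a,b,\dots$. Hence $e_0(x^*)=\rho^{\lceil d/2\rceil}$, and (3) gives $\psi_S(x^*)^2\ge\rho^d$. ∎

## IV. Flatness in Optimal and Random Orderings

### A. A Lower Bound for All Orderings

The weight (5) is adapted to one ordering. However, the cube has room for a smaller copy of it for every possible final segment of an ordering.

**Theorem 2.** *For every $d\ge1$ and $K>1$, there is $D\in\mathcal D_{d,K}$ such that every ordering $\pi$ satisfies*

$$c(D,\pi)\ge\rho^{\lfloor d/\log_2(4d)\rfloor}.$$

*Proof:* Let $L=\lfloor d/\log_2(4d)\rfloor$. We may assume $L\ge1$. For each sequence $\sigma$ of $L$ distinct features, we choose a subcube $Q_\sigma$ whose free coordinates are those of $\sigma$.

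These subcubes can be chosen disjoint, one at a time. There are $2^{d-L}$ disjoint candidates for $Q_\sigma$, and the earlier subcubes contain fewer than $d^L2^L\le2^{d-L}$ points in total. So some candidate avoids all of them.

On $Q_\sigma$, let $w$ be the $L$-dimensional weight from the proof of Theorem 1 for the ordering $\sigma$. Elsewhere, let $w=1$. Take $D$ proportional to $w$.

Given $\pi$, let $\sigma$ list its last $L$ features in order, and let $S=\{j>d-L:d-j\text{ is even}\}$. Let $x^*\in Q_\sigma$ have all free coordinates equal to one. For $j\ge d-L$, the value $w_j(x^*)$ depends only on the restriction of $w$ to $Q_\sigma$. Thus $e_0(x^*)=\rho^{\lceil L/2\rceil}$, and (3) completes the proof. ∎

### B. An Upper Bound for Random Orderings

**Theorem 3.** *Fix $K>1$. Let $D\in\mathcal D_{d,K}$, and let $\pi$ be uniformly random. For sufficiently large $d$, with probability at least $1-2^{1-d/\ell}$,*

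$$\ln c(D,\pi)\le\Big(\ln\rho+6(K-1)^2(K+1)^3+o(1)\Big)\frac d{\log_2d}.$$

*On the same event, $|\psi_S(x)|\ge e^{-O(d/\log d)}$ for all $S$ and $x$.*

*Proof:* We expand the iterated means in a series and bound each order separately.

**Step 1:** Let $\kappa=(K-1)/(K+1)$. Scale $w$ so that $w=1-\kappa F$ with $|F|\le1$. The first two identities in (2) give

$$e_j=1+\kappa\Gamma_{S_j}Fe_j.$$

Since $\Gamma_{S_j}F$ is a contraction on $L^2$, we may iterate this equation. The last two identities in (2) then yield

$$w_j=1-\sum_{k\ge0}\kappa^{k+1}G_{j,k},\qquad G_{j,k}=E_jF(\Gamma_{S_j}F)^k1.\tag{6}$$

On each subcube obtained by fixing the first $j$ positions, $\Gamma_{S_j}$ acts as an orthogonal projection. Hence $|G_{j,k}|\le1$ pointwise. Define

$$t_{j,k}=|\partial_{\pi(j)}G_{j,k}(x)|\in[0,1].$$

The value $w_{j-1}(x)$ lies between $w_j(x)$ and $w_j(x^{\oplus\pi(j)})$, both of which are at least $1-\kappa=2/(K+1)$. Therefore

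$$|\ln q_j(x)|\le(K+1)\sum_{k\ge0}\kappa^{k+1}t_{j,k}.\tag{7}$$

**Step 2:** The term $t_{j,0}$ does not depend on $S$. Let $A(x)=\{j:t_{j,0}\ge\ell^{-2}\}$. The following lemmas hold for all $d$ above an absolute constant. They are proved in Appendices A and B.

**Lemma 3.** *With probability at least $1-2^{-d/\ell}$, every $x$ satisfies $|A(x)|\le(1+o(1))d/\ell$.*

**Lemma 4.** *With probability at least $1-2^{-d}$, all $x$, $S$ and $k\ge1$ satisfy*

$$\sum_{j=1}^dt_{j,k}\le6(k+1)^3\frac d\ell.$$

**Step 3:** Suppose both conclusions hold. Since $(n+2)^3\le8\binom{n+3}3$ for $n\ge0$,

$$\sum_{k\ge1}(k+1)^3\kappa^{k+1}\le\frac{8\kappa^2}{(1-\kappa)^4}.$$

By (7), all $x$ and $S$ then satisfy

$$\sum_{j\notin A(x)}|\ln q_j(x)|\le(K-1)\frac d{\ell^2}+3(K-1)^2(K+1)^3\frac d\ell.$$

Lemma 2 with $A=A(x)$ gives the upper bound. Since $|\ln q_j|\le\ln K$ for every $j$, we also have $\sum_j|\ln q_j(x)|=O(d/\ell)$. Together with (3) and $2^dD\le K$, this gives the lower bound on $|\psi_S(x)|$. ∎

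Theorems 2 and 3 answer the question of the introduction.

**Corollary 1.** *For every fixed $K>1$,*

$$\sup_{D\in\mathcal D_{d,K}}\ \min_\pi\ c(D,\pi)=\exp\big(\Theta(d/\log d)\big).$$

*More precisely, the logarithm of the left-hand side, divided by $d/\log_2d$, has all its limit points in*

$$\big[\ln\rho,\ \ln\rho+6(K-1)^2(K+1)^3\big].$$

Since $\ln\rho=(K-1)/3+O((K-1)^2)$, the ratio of the endpoints tends to one as $K\to1$. We do not determine the leading constant for fixed $K$.

**Remark 1.** The constant $c_k$ in [1, Theorem 3] concerns orthogonalization within subsets of $k$ features. Every such marginal of $D\in\mathcal D_{d,K}$ belongs to $\mathcal D_{k,K}$. With the inherited orderings, Theorem 1 shows that the worst-case value of $c_k$ is $\Theta(\rho^k)$. The projection onto a feature subset does not depend on the ordering, so each subset may be given its own. With that freedom, the worst-case value is $\exp(\Theta(k/\log k))$.

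Steklov's original problem assumes only a lower bound on the weight. The next example shows that this does not suffice for Theorem 3.

**Example 1.** Let $n=\lfloor d/5\rfloor$. Put $w(x)=2^n$ if between $1$ and $n$ coordinates of $x$ equal $-1$, and $w(x)=1$ otherwise. Since $\sum_{i\le n}\binom di\le2^{0.73d}$, we have $\mathbb Ew\to1$, and so $D\ge(1-o(1))2^{-d}$.

In any ordering, let $S$ consist of the last $n$ positions. Then $e_0(1,\dots,1)$ is the harmonic mean of one value $1$ and $2^n-1$ values $2^n$. This is at least $2^{n-1}$. By (3), $c(D,\pi)\ge4^{n-1}$ for every $\pi$.

## Appendix A: Proof of Lemma 3

Fix $x$. For a function $g$, let $g^{(j)}$ be its restriction obtained by setting the features $\pi(1),\dots,\pi(j-1)$ to their values in $x$. Then

$$t_{j,0}=\big|\widehat{F^{(j)}}(\{\pi(j)\})\big|.$$

Reveal $\pi$ from left to right. Just before $\pi(j)$ is revealed, $F^{(j)}$ is known. By Parseval's identity, at most $\ell^4$ of its degree-one coefficients have absolute value at least $\ell^{-2}$. The conditional probability that $j\in A(x)$ is therefore at most $\ell^4/(d-j+1)$.

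Put $z=d/\ell^6$, which exceeds one for large $d$. Averaging over $\pi$ gives

$$\mathbb E_\pi z^{|A(x)|}\le\prod_{n=1}^d\Big(1+\frac{z\ell^4}n\Big)\le\exp\Big(\frac{d(1+\ln d)}{\ell^2}\Big)\le2^{2d/\ell}.$$

Apply Markov's inequality and a union bound over the $2^d$ points. With probability at least $1-2^{-d/\ell}$, every $x$ satisfies

$$|A(x)|\le\frac{d+3d/\ell}{\log_2z}=(1+o(1))\frac d\ell.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 4

For $k\ge1$, the function $G_{j,k}$ depends on the order of the features after position $j$. We therefore cannot treat $\pi(j)$ as a random coordinate of a known function. Instead, we divide the later positions into $k+1$ scales. Each term of $G_{j,k}$ contains only $k$ projections and so misses a scale. The randomness at that scale controls the term.

Put $r=k+1\ge2$. If $r>\ell^{1/3}$, the claim follows from $t_{j,k}\le1$. Assume $r\le\ell^{1/3}$, and let $M=\lceil d^{1/r}\rceil$. Then $\log_2M\ge\ell^{2/3}$. For all $d$ above an absolute constant, uniformly in $r$,

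$$d\le M^r\le2d,\qquad r^k\le M^{1/8},\qquad 3rM^{-1/4}+(3r)^rM^{-1/16}\le\frac1\ell.\tag{8}$$

Fix $x$ and $S$. For $0\le s\le r$, divide the positions into consecutive *level-$s$ blocks* of length $M^s$, the last of which may be shorter. The block containing $j$ ends at

$$m_s=m_s(j)=\min\{d,\ M^s\lceil j/M^s\rceil\}.$$

Thus $j=m_0\le m_1\le\dots\le m_r=d$, and

$$\Gamma_{S_j}=P_1+\dots+P_r,\qquad P_s=\Gamma_{S\cap(m_{s-1},m_s]}.$$

For $s\in[r]$, let $\mathcal G_{j,s}$ be the family of functions

$$g=E_{m_s}FP_{s_1}F\cdots P_{s_n}F1,\qquad 0\le n\le k,\quad s<s_1,\dots,s_n\le r,$$

indexed by the words $(s_1,\dots,s_n)$. It has at most $\sum_{n\le k}(r-1)^n\le r^k$ members. Each depends only on the first $m_s$ positions and satisfies $|g|\le1$, by the argument following (6). The family is determined by the values $\pi(i)$ with $i>m_s$.

With $g^{(j)}$ as in Appendix A, define the low-degree influence

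$$Y_{j,s}=\sum_{g\in\mathcal G_{j,s}}\ \sum_{\substack{T\ni\pi(j)\\|T|\le M^{s-1}}}\widehat{g^{(j)}}(T)^2.$$

### A. Reduction to Low-Degree Influences

We show that, for every ordering,

$$t_{j,k}\le(3r)^r\max_{s\in[r]}\sqrt{Y_{j,s}}.\tag{9}$$

We use Burkholder's inequality [12] in the following form: multiplying the differences of a real martingale by constants in $[-1,1]$ increases its $L^4$ norm by a factor of at most $3$. In particular, $\|P_sh\|_4\le3\|h\|_4$ on every subcube obtained by fixing the first $j$ positions.

Expand $G_{j,k}$ into the $r^k$ terms

$$W=E_jFP_{s_1}F\cdots P_{s_k}F1.$$

Fix one term. Choose $s\in[r]$ absent from $s_1,\dots,s_k$, and put $m=m_{s-1}$. We have three facts:

- If $s'<s$, then $P_{s'}=E_mP_{s'}E_m$.
- If $s'>s$, then $P_{s'}$ commutes with multiplication by functions of the first $m$ positions.
- $E_j=E_jE_m$ and $1=E_m1$.

Cut the product defining $W$ at each projection with index below $s$. By the first and third facts, every remaining piece may be enclosed between two copies of $E_m$. By the second, it then acts on functions of the first $m$ positions as multiplication by $E_mg$, for some $g\in\mathcal G_{j,s}$. Hence

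$$W=E_jh_0R_1h_1\cdots R_ph_p1,$$

where $p\le k$, each $R_i$ is one of $P_1,\dots,P_{s-1}$, and $h_i=E_mg_i$ with $g_i\in\mathcal G_{j,s}$.

Let $h_i^+$ and $h_i^-$ be the restrictions of $h_i$ obtained by fixing the first $j$ positions according to $x$ and $x^{\oplus\pi(j)}$, respectively. Regard both as functions of the remaining $d-j$ features. The operator $E_m$ retains only those Fourier coefficients of $g_i^{(j)}$ indexed by subsets of $\{\pi(j),\dots,\pi(m)\}$. This set has at most $M^{s-1}$ elements. By Parseval's identity,

$$\|h_i^+-h_i^-\|_2\le2\sqrt{Y_{j,s}}.$$

Replace the factors one at a time and use the self-adjointness of the $R_i$. This gives

$$W(x)-W(x^{\oplus\pi(j)})=\sum_{i=0}^p\mathbb E\big[U_i\,(h_i^+-h_i^-)\,U_i'\big],$$

where

$$U_i=R_ih_{i-1}^-\cdots R_1h_0^-1,\qquad U_i'=R_{i+1}h_{i+1}^+\cdots R_ph_p^+1,$$

with $U_0=U_p'=1$. Since $|h_i^\pm|\le1$, Burkholder's inequality gives $\|U_i\|_4\le3^i$ and $\|U_i'\|_4\le3^{p-i}$. Hölder's inequality now yields

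$$|\partial_{\pi(j)}W(x)|\le r3^k\sqrt{Y_{j,s}}.$$

Summing over the $r^k$ terms proves (9).

### B. Counting the Large Influences

Fix a level $s\in[r]$. Call a position $j$ *late* if $m_s(j)-j+1<M^{s-1/4}$. By (8), the number of late positions is at most

$$\lceil d/M^s\rceil M^{s-1/4}\le3dM^{-1/4}.$$

Call $j$ *heavy* if it is not late and $Y_{j,s}\ge M^{-1/8}$.

Reveal the level-$s$ blocks from last to first. Within each block, first reveal its set of features, and then reveal their order from left to right. Just before $\pi(j)$ is revealed, we know $\pi(i)$ for all $i>m_s$, and hence the family $\mathcal G_{j,s}$. We also know the set

$$B=\{\pi(j),\dots,\pi(m_s)\},$$

and hence the set of the first $j-1$ features. Thus all the functions $g^{(j)}$ are known, while $\pi(j)$ is uniform on $B$. Revealing $\pi(j)$ determines $Y_{j,s}$.

Each set $T$ counted in $Y_{j,s}$ contains at most $M^{s-1}$ features. If $j$ is not late, Parseval's identity therefore bounds the conditional mean of $Y_{j,s}$ by

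$$\frac{r^kM^{s-1}}{|B|}\le M^{-5/8}.$$

By Markov's inequality, the conditional probability that $j$ is heavy is at most $M^{-1/2}$. Consequently, any specified $n$ positions are all heavy with probability at most $M^{-n/2}$. The probability that at least $10rd/\ell$ positions are heavy is at most

$$2^dM^{-5rd/\ell}\le2^{-4d}.$$

Take a union bound over the $4^d$ pairs $(x,S)$ and the at most $\ell$ pairs $(r,s)$. With probability at least $1-\ell4^{-d}\ge1-2^{-d}$, each such choice has fewer than $10rd/\ell$ heavy positions.

On this event, use $t_{j,k}\le1$ for positions that are late or heavy at some level, and use (9) for all others. By (8),

$$\sum_{j=1}^dt_{j,k}\le\frac{10r^2d}\ell+3rdM^{-1/4}+d(3r)^rM^{-1/16}\le\frac{(10r^2+1)d}\ell\le\frac{6r^3d}\ell.\qquad\blacksquare$$
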